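# The Price of Adversarial Loss-Dependent Delay in Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic bandits whose feedback is delayed by an adversary that sees the losses and may keep at most $\sigma$ observations outstanding at a time. Schlisselberg, Zhang and Mansour (2026) left this model open, even for multi-armed bandits (MAB). (1) For $K$ arms and horizon $T\ge2K\sigma$, the optimal delay penalty is $\Theta(\sigma J\log(1+K/J))$, where $J=\log(T/\sigma)/\log\log(T/\sigma)$. If the adversary must fix each delay at the time of the pull, our lower bound loses only a factor $(\log\log(T/\sigma))^2$. (2) For linear bandits in dimension $n$, we obtain a penalty of $O(\sigma\sqrt n\log(T/(\sigma\sqrt n)))$. This is optimal up to constants in every fixed dimension $n\ge3$ and when $T$ is polynomial in $n$, and up to a factor $\sqrt{\log T}$ in between. (3) As a by-product, the known penalty $O(\sigma\log\sigma)$ for loss-independent adversarial delay is the best possible dimension-free bound.

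## 1 Introduction

A bandit learner often has to act before the outcomes of its earlier actions are reported. When the reporting party has a stake in the result, the delays need not follow any distribution: a vendor can forward praise and sit on complaints. A natural limit on such a party is its *backlog*, the number $\sigma$ of reports that may be outstanding at once.

The cost of a backlog is known when the delays ignore both the arm and the loss. Joulani et al. [8] obtained an additive regret penalty of $O(K\sigma)$ for $K$ arms, and Schlisselberg et al. [12] reduced it to the optimal $O(\sigma)$. Schlisselberg, Zhang and Mansour [13] extended this to linear bandits. They also proved a penalty of $O(\sigma\log\sigma)$ for delays that depend on the arm.

Delays that depend on the loss also bias the observed sample. Lancewicki et al. [9] treated stochastic delays of this kind in MAB. In linear bandits, such delays cost $\widetilde\Theta(\sqrt n)$ times the largest mean delay [13]. The adversarial case is posed as an open problem in [13]. Its distinctive feature is that capacity freed by releasing an observation can be spent again, which raises the following question:

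*How many times can an adversary charge the learner for the same backlog?*

Put
$$\Lambda=\log\log\frac T\sigma,\qquad J=\frac{\log(T/\sigma)}{\Lambda},\qquad \Psi=J\log\Big(1+\frac KJ\Big).$$

- **Loss-dependent delay in MAB.** The optimal penalty is $\Theta(\sigma\Psi)$. This equals $\Theta(\sigma K)$ for $K\le J$ and $\Theta(\sigma J\log K)$ for $K\ge J^2$. For example, with $K=T^{0.1}$ and $\sigma=T^{0.7}$ the minimax regret is $\Theta(\sigma\log^2T/\log\log T)$.
- **Loss-dependent delay in linear bandits.** The penalty is $O(\sigma\sqrt n\log(T/(\sigma\sqrt n)))$, and the factors $\sqrt n$ and $\log(T/(\sigma\sqrt n))$ are needed simultaneously. The full logarithm already appears in dimension three, whereas a fixed number of arms costs only $O(\sigma)$.
- **Loss-independent delay.** Arm-dependent delays force a penalty of $\Omega(\sigma\log\min\{n,\sigma\})$, even without noise. So the logarithm in [13] cannot be removed.

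Both of our algorithms are deterministic, and neither needs to know $\sigma$.

| Adversarial delay | Prior penalty | This work |
|---|---|---|
| Arm-independent | $\Theta(\sigma)$ [12, 13] | – |
| Arm-dependent | $\Omega(\sigma)$, $O(\sigma\log\sigma)$ [13] | $\Omega(\sigma\log\min\{n,\sigma\})$ |
| Loss-dependent, MAB | open | $\Theta(\sigma\Psi)$ |
| Loss-dependent, linear | open | $O(\sigma\sqrt n\log\frac{T}{\sigma\sqrt n})$, tight for fixed $n\ge3$ and for $n=T^{\Omega(1)}$ |

*Table 1: Additive delay penalties. The exact MAB lower bound uses an adversary that chooses arrival times online. The other lower bounds fix each delay at the time of the pull.*

### 1.1 Additional Related Work

**Loss-dependent delay.** We borrow two devices from [9, 13]: widening a confidence interval by the fraction of missing samples, and concealing a mean of size $\epsilon$ by delaying an $\epsilon$ fraction of the samples. Han [7] proves a lower bound of $\Omega(G\log K)$ for stochastic delays, where $G$ is a gap-weighted delay, by repeatedly halving a randomly labelled set of candidate arms. Our candidate sets also shrink geometrically, but our adversary must in addition keep its backlog bounded against every learner. Volumetric spanners were used for delayed linear bandits in [14].

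**Corruption.** In linear bandits, an adversary that sees the action and corrupts the losses by a total of $C$ costs $\widetilde\Theta(nC)$ [3, 11]. Our adversary has a renewable budget, but the learner sees where it is spent. This is what allows $\sqrt n$ in place of $n$.

**Other techniques.** Harmonic accounting of backlog appears in [9, 12, 13] and in cup games [5]. Using one alternative instance for each of a geometric sequence of deadlines is familiar from batched bandits [6].

## 2 Preliminaries

**Learning model.** There is a finite action set $\mathcal A\subset\mathbb R^n$ of size $K$ and an unknown vector $\theta^\star$. In round $t\le T$ the learner plays $a_t$ and incurs a loss $\ell_t\in[-1,1]$. The losses of arm $a$ are i.i.d. with mean $\mu(a)=\langle a,\theta^\star\rangle$. The pair $(t,\ell_t)$ arrives at the end of round $t+d_t$. Let $a^\star$ minimize $\mu$, and put $\Delta(a)=\mu(a)-\mu(a^\star)$. The regret is $\mathcal R_T=\mathbb E\sum_t\Delta(a_t)$. MAB is the case where $\mathcal A$ is the standard basis.

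**Delay model.** Let $\sigma_t(a)$ be the number of observations of $a$ outstanding at the start of round $t$. An adversary has *budget* $\sigma\in\mathbb N$ if $\sum_a\sigma_t(a)\le\sigma$ for all $t$, almost surely and against every learner. It knows $\theta^\star$, sees the actions, and may randomize. We make two distinctions.

- A *loss-dependent* adversary sees each loss when it is drawn. A *loss-independent* adversary does not.
- An *online* adversary decides at the end of each round which observations to deliver. A *committed* adversary is the special case that fixes $d_t$ in round $t$, as in the protocol of [13].

Our upper bounds hold against all of these adversaries.

**Additional notation.** We write $\log$ for the base-two logarithm. Let $N_t(a)$ count the pulls of $a$ before round $t$. Let $\hat\mu_t(a)$ be the sum of its delivered losses divided by $N_t(a)$. For a parameter $\lambda$, put
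$$w_t(a)=\frac{\sigma_t(a)}{N_t(a)}+\sqrt{\frac{\lambda}{N_t(a)}},$$
with $\hat\mu_t(a)=0$ and $w_t(a)=\infty$ if $N_t(a)=0$. Apply Hoeffding's inequality to each prefix of the arm's loss sequence. Whatever the adversary does, with probability at least $1-2Te^{-\lambda/2}$,
$$|\hat\mu_t(a)-\mu(a)|\le w_t(a)\quad\text{for all }t.\tag{1}$$
Both algorithms keep a set $P_t$ and play a member with the fewest outstanding observations. This ensures
$$\sigma_t(a_t)\le\sigma/|P_t|.\tag{2}$$

## 3 Loss-Independent Adversarial Delay

We begin with the simplest way to reuse a backlog.

**Theorem 3.1.** *Let $n,\sigma\ge2$. For every algorithm, there is a noiseless $n$-armed instance and a committed loss-independent adversary with budget $\sigma$ such that*
$$\mathcal R_T=\Omega\big(\min\{T,\ \sigma\log\min\{n,\sigma\}\}\big).$$

The proof is in Appendix B. The adversary withholds the feedback of a set of candidate arms that contains the best arm. Every $\sigma/4$ rounds it discards about three quarters of the candidates at random and releases their feedback, which frees most of its budget. A learner could overload it by concentrating on a few arms, so heavily played arms are exposed. Few arms are exposed, and the best arm is unlikely to be among them.

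Take $T=\lceil\sigma\log\sigma\rceil$ and let $n$ be a small power of $\sigma$. The theorem then rules out every guarantee of the form $\mathrm{poly}(n,\log T)\sqrt T+o(\sigma\log\sigma)$. Hence the penalty in Theorem 4.2 of [13] is optimal among dimension-free penalties.

## 4 Loss-Dependent Delay in MAB

Throughout this section, $K\ge2$ and $T\ge2K\sigma$.

### 4.1 Upper Bound

By (2), a phase of elimination costs $O(\sigma\log K)$. Halving the accuracy parameter in each phase would therefore give $O(\sigma\log K\log T)$. We use fewer phases by shrinking it faster, and we eliminate arms during a phase.

> **Algorithm 1: Least-Backlog Elimination**
>
> Set $\lambda=2\ln(2KT^2)$, $\delta=\sqrt{K\lambda/T}$ and $\epsilon_0=1$. As long as $\epsilon_{j-1}>\delta$, define
> $$\rho_j=2\sqrt{\min\{j,\,K,\,\epsilon_{j-1}/\delta\}},\qquad \epsilon_j=\epsilon_{j-1}/\rho_j.$$
> In round $t$:
> 1. Put $\bar w_t(a)=\min_{s\le t}w_s(a)$ and $U_t=\min_{s\le t,\,a}(\hat\mu_s(a)+w_s(a))$.
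> 2. Call $a$ *active* if $\max_{s\le t}(\hat\mu_s(a)-w_s(a))\le U_t$.
> 3. The *phase* is the least $j\ge1$ for which $P_t=\{a\text{ active}:\bar w_t(a)>\epsilon_j\}$ is nonempty.
> 4. Play an arm of $P_t$ that minimizes $\sigma_t(a)$. If there is no such $j$, play any active arm (any arm if none is active).

**Theorem 4.1.** *Against every adversary with budget $\sigma$, Algorithm 1 guarantees*
$$\mathcal R_T=O\big(\sqrt{KT\log T}+\sigma\Psi\big).$$

The proof is in Appendix C.1. The danger is that an arm played in phase $j$ may have a gap $\rho_j$ times larger than the target accuracy. This extra factor is paid only while every nearly optimal arm is still in $P_t$. During that time $P_t$ is large, so the harmonic sums from (2) are truncated, and they telescope across phases.

### 4.2 Lower Bound

**Theorem 4.2.** *For every algorithm, each of the following holds for some $K$-armed instance and some loss-dependent adversary with budget $\sigma$:*

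*(a) $\mathcal R_T=\Omega(\sigma\Psi)$, with an online adversary;*

*(b) $\mathcal R_T=\Omega(\sigma\min\{K,J\}+\sigma\Psi/\Lambda^2)$, with a committed adversary.*

The proof is in Appendices C.2 and C.3. One arm has loss zero. The others form $\Theta(\min\{K,J\})$ groups with means $\epsilon_1\gg\epsilon_2\gg\cdots>0$. The learner must check whether group $j$ hides an arm of mean $-\epsilon_j$, and it must do so by a deadline proportional to $1/\epsilon_j$.

In group $j$, the adversary applies the strategy of Section 3 to an $\epsilon_j$ fraction of the observations. Each check then costs $\Omega(\sigma\log k)$, where $k$ is the group size. Before this deadline, the later groups use almost none of the budget.

A committed adversary faces a further difficulty. The learner can pause on the zero-loss arm and wait for the scheduled releases. We handle this with release schedules that adapt to the learner's pace on all dyadic time scales.

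## 5 Loss-Dependent Delay in Linear Bandits

### 5.1 Upper Bound

Every finite subset of $\mathbb R^n$ has a *volumetric spanner* [2]. This is a list $S$ of at most $3n$ of its members such that each member can be written as $a=\sum_{e\in S}\alpha_e(a)e$ with $\|\alpha(a)\|_2\le1$. We treat repeated entries as different arms.

It suffices to control the Euclidean norm of the estimation errors on $S$. The last few arms, on which the adversary can concentrate its budget, may therefore be estimated less accurately. This saves a factor $\log n$.

> **Algorithm 2: Least-Backlog Elimination with a Spanner**
>
> Set $\lambda=2\ln(6nT^3)$ and $\mathcal A_1=\mathcal A$. In phase $j=1,2,\dots$, put $\epsilon_j=2^{-j}$ and compute all statistics from the pulls of this phase.
> 1. Take a spanner $S$ of $\mathcal A_j$. Set $P=S$ and $\beta_k=\frac12\epsilon_j(k|S|)^{-1/4}$.
> 2. Repeat until $P$ is empty. If some $e\in P$ has $w_t(e)\le\beta_{|P|}$, record $\tilde\mu(e)=\hat\mu_t(e)$ and remove $e$ from $P$. Otherwise play an arm of $P$ that minimizes $\sigma_t(e)$.
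> 3. Estimate $\mu(a)$ by $\sum_e\alpha_e(a)\tilde\mu(e)$. Let $\mathcal A_{j+1}$ consist of the arms of $\mathcal A_j$ whose estimate is within $2\epsilon_j$ of the smallest.

**Theorem 5.1.** *For $T\ge2$ and every adversary with budget $\sigma$, Algorithm 2 guarantees*
$$\mathcal R_T=O\Big(n\sqrt{T\log T}+\sigma\sqrt n\,\log\Big(2+\frac T{\sigma\sqrt n}\Big)\Big).$$

The proof is in Appendix D.1.

### 5.2 Lower Bound

**Theorem 5.2.** *Let $3\le n\le T$ and $T\ge32\sigma\sqrt n$. For every algorithm, there is an $n$-dimensional instance and a committed loss-dependent adversary with budget $\sigma$ such that*
$$\mathcal R_T=\Omega\Big(\sigma\,\Gamma\log\frac T{\sigma\sqrt n}\Big),\qquad \Gamma=\max\Big\{1,\ \sqrt{\frac n{\log T}},\ \frac{\sqrt n\log n}{\log T}\Big\}.$$

Note that $\Gamma=\Theta(\sqrt n)$ both for fixed $n$ and for $T\le n^{O(1)}$. In these cases, the two theorems determine the minimax regret up to constants once $\sigma\ge\sqrt{nT\log T}$.

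The proof is in Appendix D.2. The actions lie on a paraboloid, so the mean loss is proportional to the squared distance from a hidden point. The adversary discloses this point one digit at a time, and each digit costs the learner $\Omega(\sigma\Gamma)$. There is no known zero-loss arm on which to wait, which is why the $\log\log$ saving of MAB disappears.

## 6 Discussion

A backlog can be reused across nested sets of candidate arms and, when the adversary sees the losses, across scales of accuracy. In MAB these two effects multiply.

Some gaps remain. For committed adversaries in MAB, our delay terms match when $K=O(J)$ and otherwise differ by a factor of at most $O(\Lambda^2)$. We do not know whether commitment lowers the penalty. For linear bandits of intermediate dimension, they differ by a factor of at most $O(\sqrt{\log T})$. We have not optimized the delay-free terms.

## A General Lemmas for the MAB Lower Bounds

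**Lemma A.1.** *With at least two arms and no noise, a committed loss-independent adversary can force regret $\min\{T,\sigma\}$.*

*Proof.* Give a uniformly random arm loss $-1$ and all other arms loss $1$. Never deliver the first $\sigma$ observations, and deliver the rest immediately. Each of the first $\min\{T,\sigma\}$ rounds has expected regret at least $1$. ∎

The following construction underlies all the other MAB lower bounds.

**Definition A.2 (group).** A group has $k$ arms, a rate $\epsilon$, a depth $m$, a cap $\kappa$, a quota $X$ and a deadline $\tau\le T$. Here $k,1/\epsilon,m,\kappa,X,\tau$ are positive integers. It also has an *allowance*, a deterministic nondecreasing function of the round.

- *Losses.* On a pull in round $t$, draw $c_t\sim\mathrm{Bernoulli}(\epsilon)$. The loss is $1$ if $c_t=1$, and a fair sign otherwise. Every arm thus has mean $\epsilon$. The adversary obtains $c_t$ by sampling it from its conditional law given $\ell_t$.
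- *Ranks and stages.* The adversary draws independent ranks $L(a)$ with $\Pr[L(a)\ge s]=4^{-s}$ for $s=0,1,\dots$. It keeps a nondecreasing *stage* $\phi_t\in\{0,\dots,m\}$, determined by $t$ and the times of the earlier masked pulls, which are defined next.
- *Masking.* The group starts *open*. A pull of $a$ in round $t\le\tau$ is *masked* if the group is open, $L(a)\ge\phi_t$, and fewer than $\kappa$ earlier pulls of $a$ were flagged. A masked pull is *flagged* if $c_t=1$.
- *Withholding.* A flagged observation is withheld, unless adding it to the group's outstanding observations would exceed the allowance. In that case the group *overflows*. Observations that are not withheld have delay zero.
- *Closing.* The group closes when it overflows, or when it has received $X/\epsilon$ masked pulls. In the second case it is *exhausted*.
- *Release.* An observation withheld in round $t$ is outstanding at the start of round $u\in(t,\tau]$ if and only if $L(a_t)\ge\phi_t(u)$. Everything is delivered by the end of round $\tau$.

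The threshold $\phi_t(u)$ must be nondecreasing in $u$, satisfy $\phi_t\le\phi_t(u)\le\phi_u$, and be determined by $t$, $u$ and the times of the masked pulls before $u$. The *simple rule* is $\phi_t(u)=\phi_u$. The adversary is committed if the function $\phi_t(\cdot)$ is known in round $t$.

Fix a group. Let $\mathcal F_t$ be generated by the learner's random seed, the coins and signs of earlier rounds, the ranks in other groups, and the values $\min\{L(a),\phi_t\}$ in this group. By induction, $\mathcal F_t$ determines the run up to and including $a_t$, and whether pull $t$ is masked. The geometric distribution is memoryless. Hence, given $\mathcal F_t$, the coin $c_t$ and the variables $L(a)-\phi_t$ for the arms with $L(a)\ge\phi_t$ are independent and have their original laws.

The next lemma uses the cap to control the backlog.

**Lemma A.3.** *For each masked pull $t$, let $\psi_t\ge\phi_t$ be an $\mathcal F_t$-measurable integer or $\infty$. Suppose that $\sum_{t\text{ masked}}\epsilon\,4^{\phi_t-\psi_t}\le B$ almost surely. Let $Z$ count the flagged pulls with $L(a_t)\ge\psi_t$. Then $\Pr[Z>2B]\le2\kappa/B$.*

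*Proof.* Let $Y_t$ indicate that pull $t$ is counted in $Z$, and put $y_t=\mathbb E[Y_t\mid\mathcal F_t]$. Then $y_t=\epsilon4^{\phi_t-\psi_t}$ if $t$ is masked, and $y_t=0$ otherwise. For $s<t$,
$$\mathbb E[(Y_s-y_s)(Y_t-y_t)\mid\mathcal F_t]=\operatorname{Cov}(Y_s,Y_t\mid\mathcal F_t)\le y_t.$$
By conditional independence, this covariance vanishes unless $s$ is flagged, $t$ is masked and $a_s=a_t$. For each $t$ there are at most $\kappa-1$ such $s$. Therefore
$$\mathbb E\Big(\sum_t(Y_t-y_t)\Big)^2\le(2\kappa-1)\,\mathbb E\sum_ty_t\le2\kappa B.$$
If $Z>2B$, then $\sum_t(Y_t-y_t)>B$. Chebyshev's inequality finishes the proof. ∎

A learner that leaves a group open does badly on a nearby instance.

**Lemma A.4.** *Suppose that all arms of the instance have nonnegative means, and that*
$$k4^{-m}\ge24+8X/\kappa.\tag{3}$$
*Suppose also that the group is open at the end of round $\tau$ with probability at least $1/2$. Then some instance, with an adversary of the same kind and budget, has $\mathcal R_T\ge\epsilon\tau/8$.*

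*Proof.* Let $F=\{a:L(a)\ge m\}$ and $g=k4^{-m}$. Using fresh randomness, choose $a^\dagger$ uniformly from $F$, or arbitrarily if $F$ is empty. In the alternative instance, $a^\dagger$ has loss $-1$ when $c_t=1$, so its mean is $-\epsilon$. All other losses and all the adversary's rules are unchanged. Couple the two runs by using the same randomness.

In the original run, let $D$ contain the arms that have $\kappa$ flagged pulls, or more than $\tau/2$ pulls, by the end of round $\tau$. The expected number of flagged pulls is at most $X$, so $\mathbb E|D|\le X/\kappa+1$. Chebyshev's inequality gives $\Pr[|F|<g/2]\le4/g$. Given $F$, the original run is independent of $a^\dagger$. Hence
$$\Pr[a^\dagger\notin F\setminus D]\le\frac4g+\frac{2(X/\kappa+1)}g\le\frac14 .$$

So with probability at least $1/4$, the group stays open and $a^\dagger\in F\setminus D$. On this event, every observation of $a^\dagger$ with $c_t=1$ is withheld until the end of round $\tau$. By induction, the two runs then take the same first $\tau$ actions. At least $\tau/2$ of these differ from $a^\dagger$, and each of those has gap at least $\epsilon$ in the alternative instance. The expected regret there is at least $\epsilon\tau/8$.

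Finally, condition on a value of $a^\dagger$ for which this bound holds. The instance is then fixed, and the ranks are private randomness of the adversary. ∎

**Lemma A.5.** *Let $b\ge4m$ be an integer, and let $k\ge2^{9m}$, $X=mb$ and $\kappa=\lfloor b/(4m)\rfloor$. Use the simple rule. Suppose that masked pulls occur only in stages $0,\dots,m-1$, with at most $b/\epsilon$ in each stage. Then (3) holds. Moreover, the probability of an overflow in a round whose allowance is at least $4b$ is at most $1/4$.*

*Proof.* We have $X/\kappa\le8m^2$ and $k4^{-m}\ge128^m\ge24+64m^2$, which gives (3).

Fix a stage $s<m$. Put $\psi_t=s$ if $\phi_t\le s$, and $\psi_t=\infty$ otherwise. The sum in Lemma A.3 is at most $b\sum_{h\ge0}4^{-h}\le2b$. An overflow of the stated kind in stage $s$ implies $Z>4b$, which has probability at most $\kappa/b\le1/(4m)$. Sum over $s$. ∎

## B Omitted Details in Section 3

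*Proof of Theorem 3.1.* Put $k=\min\{n,\sigma\}$. If $k<512$, apply Lemma A.1. Otherwise use a single group with allowance $\sigma$ and
$$\epsilon=1,\qquad m=\lfloor\tfrac19\log k\rfloor,\qquad b=\lfloor\sigma/4\rfloor\ge4m,\qquad \tau=\min\{T,mb-1\}.$$
For $t\le\tau$, the stage is $\phi_t=\lfloor(t-1)/b\rfloor$. Take $X$, $\kappa$ and the release rule from Lemma A.5. The remaining arms have loss $1$ and delay zero.

Since $c_t=1$ always, the losses are deterministic and the adversary never looks at them. Since the stages are deterministic, it is committed. The group cannot be exhausted, because $\tau<X$. By Lemma A.5, it stays open with probability at least $3/4$. Lemma A.4 now gives regret at least $\tau/8$. ∎

## C Omitted Details in Section 4

### C.1 Upper Bound

*Proof of Theorem 4.1.* If $\delta\ge1$, the bound $\mathcal R_T\le2T$ suffices. So let $\delta<1$. Inequality (1) holds for all arms except with probability $1/T$, and the exceptional event contributes at most $2$ to the regret. We assume (1) from now on.

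Then $a^\star$ is always active. For every active arm $a$ and every arm $a'$,
$$\mu(a)\le U_t+2\bar w_t(a),\qquad U_t\le\mu(a')+2\bar w_t(a').\tag{4}$$
An inactive arm $a'$ satisfies $U_t<\mu(a')$. The phase never decreases, and $P_t$ only shrinks within a phase.

Put $G_j=\{a:\Delta(a)\le4\epsilon_j\}$, so that $G_0$ contains all arms. By (4) with $a'=a^\star$, every arm played after phase $j$ lies in $G_j$. Let $j^*\ge1$ be the first index with $\epsilon_{j^*}\le\max\{\delta,\sigma/T\}$. The arms in $G_{j^*}$ contribute at most $4\sqrt{KT\lambda}+4\sigma$ in total.

Consider any other arm $a$ that is played. Let $t$ be its last pull, let $j\le j^*$ be the phase of that pull, and put $N=N_t(a)$. The arm contributes at most $2+N\Delta(a)$. Call it *early* if $a\notin G_j$ and $G_j\subseteq P_t$.

*Arms that are not early.* If $a\in G_j$, then $\Delta(a)\le4\epsilon_j\le4w_t(a)$. Otherwise some $a'\in G_j$ is inactive or has $\bar w_t(a')\le\epsilon_j$. Either way $U_t\le\mu(a^\star)+6\epsilon_j$, so (4) gives $\Delta(a)\le8w_t(a)$. Thus
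$$N\Delta(a)\le8\sigma_t(a)+8\sqrt{\lambda N}.$$
The square-root terms sum to at most $8\sqrt{KT\lambda}$.

Let $n_j$ be the number of arms whose last pull is in phase $j$. At the $i$-th latest of these pulls, $|P_t|\ge i$. By (2) and concavity, the terms $8\sigma_t(a)$ sum to at most
$$8\sigma\sum_{j\le j^*}\sum_{i\le n_j}\frac1i\le16\sigma\sum_{j\le j^*}\ln(1+n_j)\le16\sigma j^*\ln\Big(1+\frac K{j^*}\Big).\tag{5}$$

*Early arms.* Since $w_t(a)>\epsilon_j$, we have $N\le2\sigma_t(a)/\epsilon_j+4\lambda/\epsilon_j^2$. Also $\Delta(a)\le4\epsilon_{j-1}$ and $\rho_j^2\le4\epsilon_{j-1}/\delta$. Therefore
$$N\Delta(a)\le8\rho_j\sigma_t(a)+64\lambda/\delta.$$
The second terms sum to at most $64\sqrt{KT\lambda}$.

The early arms of phase $j$ lie in $G_{j-1}\setminus G_j$. At the $i$-th latest of their last pulls, $|P_t|\ge|G_j|+i$. By (2), their values $\sigma_t(a)$ sum to at most $\sigma\ln(|G_{j-1}|/|G_j|)$. Put $h=\min\{j^*,K\}$, so that $\rho_j\le2\sqrt h$ for $j\le j^*$. The logarithms telescope, and the first terms sum to at most
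$$16\sigma\sqrt h\ln K\le16\sigma\big(h+h\ln(K/h)\big).\tag{6}$$

*The number of phases.* Both (5) and (6) are $O(\sigma h\ln(1+K/h))$. The function $y\mapsto y\ln(1+K/y)$ is increasing, so it remains to show that $h=O(J)$.

Assume $h\ge2$. We have $\epsilon_{h-1}>\max\{\delta,\sigma/T\}$, and every $\rho_j$ is at least $2$. For $j\le h/2$, this gives $\epsilon_{j-1}/\delta\ge2^{h-j}\ge j$, and hence $\rho_j\ge\sqrt j$. It follows that
$$\sigma/T<\epsilon_{h-1}\le(\lfloor h/2\rfloor!)^{-1/2},$$
which implies $h=O(J)$. ∎

### C.2 Lower Bound for an Online Adversary

We first dispose of two cases, for both parts of Theorem 4.2. If $K\le512$, then $\Psi=O(1)$ and Lemma A.1 applies. If $\sigma<K$, we use the classical bound $\Omega(\sqrt{KT})$ for Bernoulli bandits with $T\ge K$ and no delay [1]. It suffices because $\sqrt{KT}\ge\sigma\sqrt{T/\sigma}$ and $\Psi=O(\log^2(T/\sigma))$.

From now on, $\sigma\ge K>512$. In particular $J,\Lambda\ge3$.

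**The instance.** Take positive integers $q\le J/2$ and $m\le\frac19\log K$, and an integer $W$ with
$$qX\le W\le qm\sigma/8.$$
Put $\rho=8qm$. We use $q$ disjoint groups, each of depth $m$ and quota $X$. Group $j$ has rate $\epsilon_j=\rho^{1-j}$ and deadline $\tau_j=W/\epsilon_j$. All other arms, of which there is at least one, have loss zero and delay zero.

Since $\log K\le2^\Lambda$, we have $\rho\le4^\Lambda$ and $\rho^q\le T/\sigma$. Hence $\tau_q\le\sigma\rho^q\le T$.

*Epoch* $j$ consists of the rounds in $(\tau_{j-1},\tau_j]$, where $\tau_0=0$. In epoch $j$, group $i\ge j$ has allowance $\sigma2^{j-i-1}$. The earlier groups have nothing outstanding, so the adversary has budget $\sigma$.

**Lemma C.1.** *Suppose that every group satisfies (3), and that each group $i$ overflows during epoch $i$ with probability at most $1/4$. Then some instance has $\mathcal R_T\ge qX/8$.*

*Proof.* By the end of epoch $i-h$, group $i$ has at most $W\rho^{-h}$ flagged pulls in expectation. By Markov's inequality, it overflows before epoch $i$ with probability at most
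$$\sum_{h\ge1}\frac{W\rho^{-h}2^{h+1}}\sigma\le\frac{qm}4\cdot\frac4\rho=\frac18 .$$
If some group is open at its deadline with probability at least $1/2$, Lemma A.4 gives regret at least $W/8\ge qX/8$.

Otherwise, each group is exhausted with probability at least $1-\frac12-\frac14-\frac18=\frac18$. Exhausting group $j$ takes $X/\epsilon_j$ pulls of gap $\epsilon_j$. The regret on the present instance is then at least $qX/8$. ∎

*Proof of Theorem 4.2(a).* Set
$$q=\min\Big\{\Big\lfloor\frac J2\Big\rfloor,\Big\lfloor\frac{K-1}{512}\Big\rfloor\Big\},\qquad k=\Big\lfloor\frac{K-1}q\Big\rfloor,\qquad m=\Big\lfloor\frac{\log k}9\Big\rfloor,\qquad b=\Big\lfloor\frac\sigma8\Big\rfloor\ge4m.$$
Take $X$, $\kappa$ and the release rule from Lemma A.5, and put $W=qX$. The stage of group $j$ starts at zero and increases by one after every $b/\epsilon_j$ masked pulls.

In its own epoch, a group has allowance $\sigma/2\ge4b$. Lemmas A.5 and C.1 therefore give regret $\Omega(qm\sigma)$. If $q=\lfloor J/2\rfloor$, then $m=\Omega(\log(1+K/J))$. Otherwise $q=\Omega(K)$, and $\Psi=O(K)$. In both cases $qm=\Omega(\Psi)$. ∎

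### C.3 Lower Bound for a Committed Adversary

*Proof of Theorem 4.2(b).* First repeat the preceding proof with $m=1$ and $\phi_t\equiv0$. Every withheld observation then arrives at its group's deadline, so the adversary is committed. This gives regret $\Omega(\sigma\min\{K,J\})$.

If $\log K\le40\Lambda$, then $\Psi=O(\Lambda\min\{K,J\})$ and we are done. So assume $\log K>40\Lambda$.

*Parameters.* Set
$$q=\lfloor J/2\rfloor,\qquad k=\lfloor(K-1)/q\rfloor,\qquad m=\lfloor\tfrac1{10}\log K\rfloor,\qquad H=\lceil\log(qm)\rceil,$$
$$b=\Big\lfloor\frac\sigma{16H}\Big\rfloor,\qquad \kappa=\Big\lfloor\frac b{2^{H+1}}\Big\rfloor,\qquad X=b\Big\lfloor\frac m{H+1}\Big\rfloor,\qquad W=2^Hb.$$
We have $q\le2^\Lambda$, $qm\le4^\Lambda/20$ and $\sigma\ge K>2^{40\Lambda}$. These give
$$1\le H\le2\Lambda,\qquad H+1\le m,\qquad b\ge2^{H+1},\qquad k/q\ge K^{0.9}\ge2^{9m}.$$
Hence $qX\le W\le qm\sigma/8$. Also $X/\kappa\le8qm^2$ and $k4^{-m}\ge128^mq$, so (3) holds.

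*The release rule.* Fix a group, with rate $\epsilon$ and deadline $\tau$. Split $[1,\tau]$ into $2^H$ intervals of $b/\epsilon$ rounds each. Regard them as the leaves of a complete binary tree of intervals. A node is *heavy at $t$* if it contains at least $b/\epsilon$ masked pulls made before round $t$. Define
$$\phi_t(u)=\#\{\text{nodes heavy at }t\text{ whose last round is before }u\},\qquad \phi_t=\phi_t(t).$$
This count is nondecreasing in $t$ and $u$, and the function $\phi_t(\cdot)$ is known in round $t$. Each level has at most $X/b$ heavy nodes, so $\phi_t(u)\le m$. We have therefore defined a valid committed rule.

*The backlog.* Fix a leaf $I_0$ with last round $u$. Put $\psi_t=\phi_t(u)$ for $t\le u$, and $\psi_t=\infty$ for $t>u$.

Assign each masked pull $t\le u$ to the largest node $I(t)$ that contains $t$ and is not heavy at $t$. Such a node exists, because the leaf containing $t$ is not heavy at $t$. Each node is assigned at most $b/\epsilon$ pulls.

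There are $H+1$ nodes that contain $I_0$. Every other node $I(t)$ lies inside one of the at most $H$ maximal nodes to the left of $I_0$. Suppose it lies $h$ levels below that maximal node. Its $h$ nearest ancestors are heavy at $t$, contain $t$, and end before $u$. Thus $\psi_t-\phi_t\ge h$. It follows that
$$\sum_{t\text{ masked}}\epsilon4^{\phi_t-\psi_t}\le(H+1)b+Hb\sum_{h\ge0}2^h4^{-h}\le4Hb.$$

Each function $\phi_t(\cdot)$ is constant on $I_0$. So an overflow in $I_0$ during the group's own epoch implies $Z>\sigma/2\ge8Hb$. By Lemma A.3 and a union bound over the leaves, the group overflows in its own epoch with probability at most $2^H\cdot2\kappa/(4Hb)\le1/4$.

Lemma C.1 now gives regret at least $qX/8=\Omega(\sigma J\log K/\Lambda^2)=\Omega(\sigma\Psi/\Lambda^2)$. ∎

## D Omitted Details in Section 5

### D.1 Upper Bound

*Proof of Theorem 5.1.* There are at most $T$ phases, each with at most $3n$ spanner arms. So (1) holds for all of them except with probability $1/T$, and we assume that it does.

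Fix phase $j$ and put $s=|S|$. The squared errors of the recorded estimates sum to at most
$$\sum_{k=1}^s\beta_k^2=\frac{\epsilon_j^2}{4\sqrt s}\sum_{k=1}^sk^{-1/2}\le\epsilon_j^2 .$$
By Cauchy–Schwarz, every arm of $\mathcal A_j$ is estimated to within $\epsilon_j$. Hence $a^\star$ is never eliminated, and the arms of $\mathcal A_j$ have gaps at most $8\epsilon_j$.

Consider the spanner arm whose last pull in the phase is the $k$-th latest. At that pull, $|P|=k'$ for some $k'\in[k,s]$. The arm's width exceeds $\beta_{k'}$, and by (2) it has at most $\sigma/k'$ outstanding observations. Its total number of pulls in the phase is therefore at most
$$1+\frac{2\sigma}{k'\beta_{k'}}+\frac{4\lambda}{\beta_{k'}^2}\le\frac{4\sigma s^{1/4}k^{-3/4}}{\epsilon_j}+\frac{17s\lambda}{\epsilon_j^2}.$$
Summing over $k$, the phase lasts $O(\sigma\sqrt n/\epsilon_j+n^2\lambda/\epsilon_j^2)$ rounds. It also lasts at most $T$ rounds, so
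$$\mathcal R_T=O\Big(1+\sum_j\min\{2^{-j}T,\ \sigma\sqrt n\}+\sum_j\min\{2^{-j}T,\ 2^jn^2\lambda\}\Big).$$
The first sum is $O(\sigma\sqrt n\log(2+T/(\sigma\sqrt n)))$, and the second is $O(n\sqrt{T\lambda})$. If $n\le T$, then $\lambda=O(\log T)$. If $n>T$, the claimed bound is trivial. ∎

### D.2 Lower Bound

We first choose the alphabet from which the digits are drawn.

**Lemma D.1.** *Let $3\le n\le T$. There is a number $\gamma\in[n^{-1/2},1]$ with $1/\gamma=\Omega(\Gamma)$, and a finite set $\mathcal C=-\mathcal C$ of unit vectors in $\mathbb R^{n-2}$, with two properties:*

- *Distinct members of $\mathcal C$ are at distance at least $1$.*
- *For each $\zeta\in\mathcal C$, at most a $T^{-4}$ fraction of the $\xi\in\mathcal C$ have $|\langle\zeta,\xi\rangle|>\gamma$.*

*Proof.* If $\Gamma$ is below a suitable absolute constant, take $\mathcal C=\{\pm e_1\}$ and $\gamma=1$. Otherwise it suffices to find at least $T^4$ unit vectors whose pairwise inner products are at most $\gamma\le1/2$ in absolute value, and to add their negatives.

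Normalized random sign vectors achieve $\gamma=O(\sqrt{\log T/n})$, by Hoeffding's inequality and a union bound; see also [10, Lemma 3.1].

For the last term of $\Gamma$ we use DeVore's construction [4]. Take a prime $p\in(\frac12\sqrt{n-2},\sqrt{n-2}]$ and put $k=\lceil4\log T/\log p\rceil$. Consider the normalized indicator vectors of the graphs of the polynomials of degree less than $k$ over $\mathbb F_p$. These are $p^k\ge T^4$ vectors in $\mathbb R^{p^2}$. Their pairwise inner products lie between $0$ and $k/p=O(\log T/(\sqrt n\log n))$.

Use the better of the two constructions. Since $\Gamma\le\sqrt n$, we may increase $\gamma$ to $n^{-1/2}$ if necessary. ∎

*Proof of Theorem 5.2.* Put
$$Q=\lceil\sigma/\gamma\rceil,\qquad q=\lfloor\log_{16}(T/Q)\rfloor\ge1,\qquad r_i=4^{-i},\qquad \tau_i=16^iQ\quad(1\le i\le q).$$
Since $Q\le2\sigma/\gamma\le2\sigma\sqrt n$, it suffices to prove regret $\Omega(qQ)$. *Epoch* $j$ consists of the rounds in $(\tau_{j-1},\tau_j]$, where $\tau_0=0$.

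**The instance.** The actions are the vectors $(1,x,\|x\|^2)\in\mathbb R^n$, where $x=\sum_{i\le q}r_i\zeta_i$ and $\zeta_i\in\mathcal C$. We identify an action with $x$.

Draw independent uniform *digits* $\xi_1,\dots,\xi_q\in\mathcal C$. Put $z_i=\sum_{l\le i}r_l\xi_l$, $z=z_q$ and $\theta^\star=\frac1{16}(\|z\|^2,-2z,1)$. Losses take the values $\pm1$, and
$$\mu(x)=\Delta(x)=\|x-z\|^2/16\le1/36.$$
Define
$$f_i(x)=\mathbb E\big[\|x-z\|^2\mid\xi_1,\dots,\xi_i\big]=\|x-z_i\|^2+\sum_{i<l\le q}r_l^2 .$$
Then $f_i(x)-f_{i-1}(x)=-2r_i\langle x-z_{i-1},\xi_i\rangle$.

**An auxiliary process.** Let $\phi_t$ be the number of digits *disclosed* before round $t$, with $\phi_1=0$. When the learner plays $x_t$, put $v_t=\sqrt{f_{\phi_t}(x_t)}\le2/3$. The round receives a random *type*, as follows.

- For each $i$ with $\phi_t<i\le q$, it has type $i$ with probability $p_{t,i}=\gamma r_iv_t$. The loss is then a sign whose mean is $(f_i(x_t)-f_{i-1}(x_t))/(16p_{t,i})$, clipped to $[-1,1]$.
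- With the remaining probability $p_{t,0}\ge7/9$, it has type $0$. The loss is then a sign with mean $v_t^2/(16p_{t,0})$.

If no mean is clipped, the sum telescopes and the loss has mean exactly $\mu(x_t)$.

Observations of type $0$ are delivered immediately. An observation of type $i$ is scheduled for the end of round $\tau_i$, with one exception. Suppose that in epoch $j$ it brings the total number of rounds of type $i$ above $\sigma2^{j-i-1}$. Then type $i$ *overflows*: this observation is delivered immediately, and $\xi_1,\dots,\xi_i$ are disclosed. In addition, $\xi_1,\dots,\xi_j$ are disclosed at the end of epoch $j$.

Each delay is fixed in the round of the pull. In epoch $j$ only types $i\ge j$ are outstanding, so the backlog is at most $\sigma$.

Let $\mathcal H_t$ be generated by the learner's seed, the earlier types, the delivered observations and the disclosed digits. The type probabilities depend only on $\mathcal H_t$. An observation of type $i$ involves no digit beyond $\xi_i$, and it is delivered only when $\xi_i$ is disclosed or later. Hence, given $\mathcal H_t$, the undisclosed digits are independent and uniform. In particular,
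$$\mathbb E[\Delta(x_t)\mid\mathcal H_t]=v_t^2/16.\tag{7}$$

**Regret in the auxiliary process.** Let $V_j=\mathbb E\sum_{t\in\text{epoch }j}v_t^2$ and $V=\sum_jV_j$. Let $S_j=\mathbb E\sum_{t\le\tau_j}v_t$. By Cauchy–Schwarz, $S_j\le\sum_{l\le j}\sqrt{\tau_lV_l}$. Since $r_l^2\tau_l=Q$,
$$\sum_jr_jS_j\le\frac43\sum_l\sqrt{QV_l}\le\frac43\sqrt{qQV}.$$
By Markov's inequality, type $i\ge j$ overflows in epoch $j$ with probability at most
$$\frac{\gamma r_iS_j}{\sigma2^{j-i-1}}\le\frac{4\cdot2^{j-i}\,r_jS_j}Q .$$

Call epoch $l$ *broken* if $\phi_t\ge l$ in one of its rounds. This requires an overflow of some type $i$ in some epoch $j$, with $j\le l\le i$. Each pair $(i,j)$ accounts for at most $i-j+1$ epochs, and $\sum_{h\ge0}(h+1)2^{-h}=4$. So the expected number of broken epochs is at most
$$\frac{16}Q\sum_jr_jS_j\le22\sqrt{qV/Q}.$$

Suppose that $V\le qQ/44^2$. Then at least $q/2$ epochs are unbroken in expectation. In an unbroken epoch $l$ we have $v_t\ge r_l$ throughout, so $\sum_tv_t^2\ge\frac{15}{16}Q$ over that epoch. This gives $V\ge\frac{15}{32}qQ$, a contradiction. Hence $V>qQ/44^2$, and by (7) the auxiliary process has regret $\Omega(qQ)$.

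**Clipping is rare.** Fix $t$ and $i>\phi_t$, and write $x_t=\sum_lr_l\zeta_l$. Let $h$ be the first index $l\le\phi_t$ with $\zeta_l\ne\xi_l$, or $h=\phi_t+1$ if there is none.

In the first case, $\|x_t-z\|\ge r_h-2\sum_{l>h}r_l\ge r_h/3$ for all values of the undisclosed digits. In the second case, $v_t\ge r_h$. So $v_t\ge r_h/3$ in both cases.

The digits before $h$ cancel in $x_t-z_{i-1}$. This vector is therefore a combination of at most $2q$ members of $\mathcal C$, with total absolute weight at most $\frac83r_h\le8v_t$. Given $\mathcal H_t$ and $\xi_1,\dots,\xi_{i-1}$, these members are fixed and $\xi_i$ is uniform. By Lemma D.1, except with probability $2qT^{-4}$,
$$|f_i(x_t)-f_{i-1}(x_t)|\le16\gamma r_iv_t=16p_{t,i}.$$
A union bound over $t\le T$ and $i\le q\le T$ shows that clipping ever occurs with probability at most $2/T$.

**The adversary.** In the actual instance, the adversary knows $z$. After seeing $x_t$, it can therefore tell whether any mean would be clipped. Until this first happens, it samples the type from its conditional law given $\ell_t$ and follows the rules above. From then on it gives every new observation delay zero. This adversary is committed and has budget $\sigma$.

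The actual and auxiliary processes can be coupled to agree until the first clipping. Their expected regrets therefore differ by at most $(2/T)(T/36)<1$. Averaged over $z$, the actual regret is thus at least $\Omega(qQ)-1$. It is also at least $r_1^2/16=1/256$, from the first round alone. Together these give $\Omega(qQ)$, and some fixed $z$ attains this bound. ∎
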